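\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MWU}{\mathrm{MWU}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\BR}{\mathbb{R}}

\title{A Short Proof of the Separation between Extra-gradient\\ and Optimism in Constrained Periodic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimistic and extra-gradient versions of multiplicative weights both converge in a fixed zero-sum game. Feng, Li, Panageas and Wang (2024) showed that periodic payoffs separate them: the extra-gradient method still converges to a unique common fully mixed equilibrium, while the optimistic method can be driven to the boundary of the simplex. Their proof of divergence combines a long induction on the coordinates with computer-assisted spectral calculations. In this paper, we derive both halves of the separation from one elementary identity for the KL-divergence. For the optimistic method, it yields a potential whose increment is exactly a sum of two KL-divergences. This holds for every step size, in every dimension, and arbitrarily close to the boundary. We recover the full separation under weaker conditions on the step size.
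\end{abstract}

\section{Introduction}

A basic question about learning in a repeated zero-sum game
\[
\max_{x_1\in\Delta_m}\ \min_{x_2\in\Delta_n}\ x_1^\top A x_2
\]
is whether the strategies themselves, and not only their averages, approach an equilibrium. For Multiplicative Weights Update (MWU) they need not \citep{BP18}. Two classical remedies are the extra-gradient step of \citet{Kor76} and the optimistic step of \citet{Pop80}. When $A$ is fixed, both restore last-iterate convergence: see \citet{Mer19} for the extra-gradient version (Extra-MWU), and \citet{DP19}, \citet{Wei21} and \citet{Ora26} for the optimistic version (OMWU).

Time-varying payoffs have been studied more recently \citep{Fiez21,Feng23,FAA24,CY25}. \citet{Feng23} found that the two remedies behave differently in unconstrained periodic games, where the dynamics are linear. \citet{Feng24} then established the same separation on the simplex. There the dynamics are non-linear, and their proof that OMWU diverges, the only one we know of, is long even though the game is $2\times2$. This raises a question:

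\medskip
\textit{Does the separation in constrained periodic games have a short and direct explanation?}

\paragraph{Our contribution.} We give short, self-contained proofs of both theorems of \citet{Feng24}.
\begin{itemize}
\item OMWU diverges in their game (Theorem~\ref{thm:omwu}). The reason is that, whenever the payoff matrix changes sign in each round and $x^*$ is a fully mixed equilibrium, the quantity
\[
3\,\KL(x^*,x^t)-\KL(x^{t-1},x^t)
\]
increases in round $t$ by exactly $\KL(x^t,x^{t+1})+\KL(x^{t-1},x^{t+1})$.
\item Extra-MWU converges in every periodic game with a unique common fully mixed equilibrium (Theorem~\ref{thm:extra}). This follows from the same two lemmas.
\end{itemize}

\paragraph{Technical Comparison.}
\citet{Feng24} treat OMWU in three regions. At the equilibrium, they compute the spectrum of a Jacobian. Away from the boundary, they carry six coordinate inequalities through an induction. Near the boundary, they linearize along a curve of fixed points. The potential above replaces all three analyses, and it is the new ingredient of this paper. For Extra-MWU, our descent inequality, like theirs, is the mirror-prox estimate of \citet{Nem04}, also used by \citet{Mer19}. We claim no new idea for that half. We only derive the inequality more briefly, and finish without LaSalle's principle or the theory of periodic attractors.

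Our two lemmas have standard origins. Lemma~\ref{lem:affine} is a form of the three-point identity \citep{CT93} combined with the skew-symmetry of the game. Its case $w=x$ gives the monotonicity of the KL-divergence under MWU found by \citet{BP18}. Lemma~\ref{lem:limit} adapts the usual cluster-point argument for extra-gradient methods to periodic games. Correcting the distance to equilibrium by a term involving successive iterates goes back to the convergence proof of \citet{Pop80}; see the account in \citet{Ora26}. Two recent works on fixed games are also related. \citet{Laz26} prove that OMWU with a small step dissipates the KL-divergence, using Hessian estimates. \citet{HS26} prove by a spectral argument that too little optimism makes a fully mixed equilibrium locally unstable for all step sizes.

\paragraph{Organization.} Section~\ref{sec:pre} fixes notation, Section~\ref{sec:main} states the two theorems, and Section~\ref{sec:proofs} proves them in full. Section~\ref{sec:fixed}, which the proofs do not use, explains why the step size in the divergence theorem has to depend on the initial condition.

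\section{Preliminaries}\label{sec:pre}

\subsection{Game theory}

Let $\Delta_m$ be the probability simplex in $\BR^m$ and let $\CX=\Delta_m\times\Delta_n$. A profile $x=(x_1,x_2)\in\CX$ is \emph{fully mixed} if all its coordinates are positive, and $\CX^\circ$ is the set of such profiles. We write
\[
\|x\|=\sqrt{\|x_1\|_1^2+\|x_2\|_1^2},\qquad
\KL(p,x)=\sum_{k=1}^2\sum_i p_{k,i}\ln\frac{p_{k,i}}{x_{k,i}},
\]
where terms with $p_{k,i}=0$ vanish. For $p\in\CX^\circ$, the function $\KL(p,\cdot)$ is continuous on $\CX^\circ$, tends to $+\infty$ at the boundary, and equals $+\infty$ on it.

\begin{defn}[Periodic zero-sum games]
A game of period $\CT$ is a sequence of matrices $A_t\in\BR^{m\times n}$, $t\in\mathbb Z$, with $A_{t+\CT}=A_t$. A \emph{common equilibrium} is a profile that is an equilibrium of every $A_t$.
\end{defn}

The payoff vectors in round $t$ are the two blocks of the linear map
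\[
F_t(x)=(A_tx_2,\,-A_t^\top x_1).
\]
A fully mixed strategy is a best response exactly when all pure strategies earn the same payoff. Hence $x\in\CX^\circ$ is an equilibrium of $A_t$ if and only if both blocks of $F_t(x)$ are constant vectors. In that case
\begin{equation}\label{eq:indiff}
A_tx_2=v\mathbf 1,\qquad A_t^\top x_1=v\mathbf 1,\qquad\text{where } v=x_1^\top A_tx_2 .
\end{equation}
In particular, a matrix and its negative have the same fully mixed equilibria.

\subsection{Learning dynamics in games}

\paragraph{MWU.} For $x\in\CX$ and $g=(g_1,g_2)\in\BR^m\times\BR^n$, define $\MWU(x,g)\in\CX$ by
\[
\MWU(x,g)_{k,i}=\frac{x_{k,i}\,e^{g_{k,i}}}{Z_k},\qquad Z_k=\sum_j x_{k,j}\,e^{g_{k,j}} .
\]
This map is continuous, preserves the support of $x$, and satisfies $\MWU(\MWU(x,g),g')=\MWU(x,g+g')$.

\paragraph{Optimistic MWU.} Given a step size $\eta>0$ and an initial condition $x^{-1},x^0\in\CX$, set
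\begin{equation}\tag{OMWU}
x^{t+1}=\MWU\bigl(x^t,\ 2\eta F_t(x^t)-\eta F_{t-1}(x^{t-1})\bigr).
\end{equation}

\paragraph{Extra-gradient MWU.} Given $\eta>0$ and $x^0\in\CX$, set
\begin{equation}\tag{Extra-MWU}
x^{t+\frac12}=\MWU\bigl(x^t,\eta F_t(x^t)\bigr),\qquad
x^{t+1}=\MWU\bigl(x^t,\eta F_t(x^{t+\frac12})\bigr).
\end{equation}

\subsection{Results from probability}

We use two textbook inequalities. Pinsker's inequality \citep[Lemma~11.6.1]{CT06}, summed over the two players, is
\begin{equation}\label{eq:pinsker}
\|p-x\|^2\le 2\,\KL(p,x).
\end{equation}
Hoeffding's lemma \citep{Hoe63} states that $\ln\mathbb E e^{Y}-\mathbb EY\le r^2/8$ if $Y$ takes values in an interval of length $r$. Apply it to the variable equal to $g_{k,i}$ with probability $x_{k,i}$. If the entries of $g_k$ differ by at most $r_k$, we get
\begin{equation}\label{eq:hoeffding}
\KL\bigl(x,\MWU(x,g)\bigr)=\sum_{k=1}^2\bigl(\ln Z_k-\langle x_k,g_k\rangle\bigr)\le\frac{r_1^2+r_2^2}{8}.
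\end{equation}

\section{Main Results}\label{sec:main}

The following statements contain Theorems 3.1 and 3.2 of \citet{Feng24}, respectively.

\begin{thm}\label{thm:omwu}
Consider the game of period two
\begin{equation}\label{eq:game}
A_t=(-1)^{t+1}\begin{bmatrix}0&1\\1&0\end{bmatrix},
\end{equation}
whose unique equilibrium is $x^*=\bigl((\frac12,\frac12),(\frac12,\frac12)\bigr)$. Let $x^0\ne x^*$. The iterates of (OMWU) satisfy
\[
\lim_{t\to\infty}\KL(x^*,x^t)=+\infty
\]
in each of the following cases:
\begin{itemize}
\item[(i)] $x^{-1}=x^0$, and $\eta>0$ is arbitrary;
\item[(ii)] $x^{-1}\in\CX$ is arbitrary, and $0<\eta\le\frac14\|x^0-x^*\|$.
\end{itemize}
\end{thm}

By (i), for any fixed step size, every neighbourhood of $x^*$ contains an initial condition from which (OMWU) does not converge to $x^*$. This is the first assertion of the original theorem. Its second assertion is divergence from initial conditions other than $x^*$ for sufficiently small $\eta$. A footnote there refers to Proposition~A.7 of that paper for the meaning of ``sufficiently small'', which is
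\[
16\sqrt\eta\ \le\ \tfrac12\min_{k=1,2}\bigl|x^0_{k,1}-\tfrac12\bigr| .
\]
This forces $\eta<1$, and so $4\eta\le16\sqrt\eta\le\|x^0-x^*\|$. Thus (ii) contains the second assertion. It also allows one of the players to start at equilibrium.

\begin{thm}\label{thm:extra}
Suppose that a periodic game has exactly one common fully mixed equilibrium $x^*$, and let $L=\max_{t,i,j}|(A_t)_{ij}|$. If $\eta L<1$, then (Extra-MWU) converges to $x^*$ from every $x^0\in\CX^\circ$.
\end{thm}

The original condition $\eta\max_t\|A_t\|<1$ implies ours, because the spectral norm, like every $\ell_p\to\ell_q$ operator norm, bounds each entry. A fully mixed start is necessary, since the updates preserve supports. In the game \eqref{eq:game}, the two theorems separate the algorithms for every $\eta\in(0,1)$.

\section{Proofs of the Main Results}\label{sec:proofs}

Write $K_t=\KL(x^*,x^t)$. In both theorems, the algorithm will take the form
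\begin{equation}\label{eq:form}
x^{t+1}=\MWU\bigl(x^t,\,cF_t(w^t)\bigr),\qquad w^t\in\CX,
\end{equation}
with a constant $c>0$. The first lemma says that the change in $K_t$ under such a step can be computed with $w^t$ in place of $x^*$.

\begin{lem}\label{lem:affine}
Let $x^*$ be a fully mixed equilibrium of $A_t$. Let $x\in\CX^\circ$, $w\in\CX$ and $x^+=\MWU(x,cF_t(w))$. Then
\[
\ell(p)=\KL(p,x^+)-\KL(p,x)
\]
is an affine function of $p\in\CX$, and $\ell(x^*)=\ell(w)$.
\end{lem}

\begin{proof}
By the definition of $\MWU$,
\[
\ell(p)=\sum_{k,i}p_{k,i}\ln\frac{x_{k,i}}{x^+_{k,i}}
=\ln(Z_1Z_2)-c\,\bigl(p_1^\top A_tw_2-w_1^\top A_tp_2\bigr).
\]
The last bracket vanishes at $p=w$. At $p=x^*$ it equals $v-v=0$, by \eqref{eq:indiff}.
\end{proof}

\begin{lem}\label{lem:limit}
Suppose that a periodic game has exactly one common fully mixed equilibrium $x^*$, and that \eqref{eq:form} holds for all $t\ge0$. If $K_t$ is bounded, $x^{t+1}-x^t\to0$ and $w^t-x^t\to0$, then $x^t\to x^*$.
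\end{lem}

\begin{proof}
Let $x^{t_j}\to\bar x$ be a convergent subsequence. Since $K_t$ is bounded, $\bar x\in\CX^\circ$. Fix $s$, and increase each $t_j$ by less than $\CT$ so that $t_j\equiv s\pmod\CT$. The limit is unchanged, because $x^{t+1}-x^t\to0$. Passing to the limit in \eqref{eq:form} gives $\bar x=\MWU(\bar x,cF_s(\bar x))$. Hence both blocks of $F_s(\bar x)$ are constant, and $\bar x$ is an equilibrium of $A_s$. As $s$ was arbitrary, $\bar x=x^*$. The claim follows because $\CX$ is compact.
\end{proof}

\subsection{Proof of Theorem \ref{thm:omwu}}

In a fixed game, (OMWU) responds to the extrapolated point $2x^t-x^{t-1}$. When the payoffs alternate in sign, it responds instead to an \emph{average} of $x^t$ and $x^{t-1}$. The next proposition applies Lemma~\ref{lem:affine} to this average.

\begin{prop}\label{prop:potential}
Let $A\in\BR^{m\times n}$ have exactly one fully mixed equilibrium $x^*$, and let $A_t=(-1)^{t+1}A$. Run (OMWU) with any $\eta>0$, $x^{-1}\in\CX$ and $x^0\in\CX^\circ$. For $t\ge0$, put
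\[
E_t=3K_t-\KL(x^{t-1},x^t).
\]
Then
\begin{equation}\label{eq:identity}
E_{t+1}-E_t=\KL(x^t,x^{t+1})+\KL(x^{t-1},x^{t+1}).
\end{equation}
Moreover, either $K_t\to+\infty$, or else $x^t\to x^*$ and $E_t\le0$ for all $t$.
\end{prop}

\begin{proof}
Since $F_{t-1}=-F_t$, the update has the form \eqref{eq:form} with $c=3\eta$ and $w^t=\frac23x^t+\frac13x^{t-1}$. Lemma~\ref{lem:affine} gives
\begin{align*}
3(K_{t+1}-K_t)=3\ell(w^t)&=2\ell(x^t)+\ell(x^{t-1})\\
&=2\,\KL(x^t,x^{t+1})+\KL(x^{t-1},x^{t+1})-\KL(x^{t-1},x^t),
\end{align*}
which rearranges to \eqref{eq:identity}.

Thus $E_t$ is non-decreasing and has a limit $E_\infty$. If $E_\infty=+\infty$, then $K_t\ge E_t/3\to+\infty$. Otherwise \eqref{eq:identity} shows that $\KL(x^t,x^{t+1})\to0$. Then $3K_t\to E_\infty$, so $K_t$ is bounded. Also $x^{t+1}-x^t\to0$ by \eqref{eq:pinsker}, and so $w^t-x^t=\frac13(x^{t-1}-x^t)\to0$. Lemma~\ref{lem:limit} now gives $x^t\to x^*$. Therefore $E_t\le E_\infty=0$ for all $t$.
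\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:omwu}]
If $x^0\notin\CX^\circ$, then $K_t=+\infty$ for all $t\ge0$. So assume $x^0\in\CX^\circ$. By Proposition~\ref{prop:potential}, it is enough to find one $t$ with $E_t>0$.

In case (i), $E_0=3K_0>0$.

In case (ii), the two entries in each block of $3\eta F_0(w^0)$ differ by at most $3\eta$. So \eqref{eq:hoeffding} gives $\KL(x^0,x^1)\le\frac94\eta^2$. If $E_1\le0$, then $K_1\le\frac34\eta^2$, and \eqref{eq:pinsker} yields
\[
\|x^0-x^*\|\le\|x^0-x^1\|+\|x^1-x^*\|\le\Bigl(\sqrt{9/2}+\sqrt{3/2}\Bigr)\eta<4\eta .
\]
This contradicts the assumption, so $E_1>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:extra}}

Here \eqref{eq:form} holds with $c=\eta$ and $w^t=x^{t+\frac12}$. By the composition rule for $\MWU$ and the linearity of $F_t$,
\[
x^{t+1}=\MWU\bigl(w^t,\ \eta F_t(w^t-x^t)\bigr).
\]
For any vector $y=(y_1,y_2)$, the entries of the two blocks of $F_t(y)$ are at most $L\|y_2\|_1$ and $L\|y_1\|_1$ in absolute value, respectively. Hence \eqref{eq:hoeffding} and \eqref{eq:pinsker} give
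\begin{equation}\label{eq:contract}
\KL(w^t,x^{t+1})\le\tfrac12\eta^2L^2\|w^t-x^t\|^2\le\eta^2L^2\,\KL(w^t,x^t).
\end{equation}
By Lemma~\ref{lem:affine},
\[
K_{t+1}-K_t=\KL(w^t,x^{t+1})-\KL(w^t,x^t)\le-(1-\eta^2L^2)\,\KL(w^t,x^t).
\]
So $0\le K_t\le K_0<\infty$ and $\KL(w^t,x^t)\to0$. By \eqref{eq:contract}, also $\KL(w^t,x^{t+1})\to0$. It follows from \eqref{eq:pinsker} that $w^t-x^t\to0$ and $x^{t+1}-x^t\to0$. Lemma~\ref{lem:limit} gives $x^t\to x^*$. \qed

\section{Divergence with a fixed step size}\label{sec:fixed}

In Theorem~\ref{thm:omwu}(ii), as in \citet{Feng24}, the admissible step sizes depend on $x^0$. One might hope that a single small $\eta$ gives divergence from every initial condition other than $x^*$. This is false, but the exceptions form a null set.

\begin{prop}\label{prop:fixed}
Fix any $\eta>0$ in the game \eqref{eq:game}. Then (OMWU) satisfies $\KL(x^*,x^t)\to+\infty$ for Lebesgue-almost every $(x^{-1},x^0)$. However, there are fully mixed $x^{-1}\ne x^*$ and $x^0\ne x^*$ for which $x^t\to x^*$.
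\end{prop}

We use the local stable manifold theorem \citep[Chapter~5]{Shub87} in the following form. Let $G$ be a smooth local diffeomorphism with $G(0)=0$, and suppose that $DG(0)$ has no eigenvalue of modulus one. Then, for a suitable neighbourhood of $0$, the points whose forward orbits stay in it form an embedded $C^1$ disc $W$. These orbits converge to $0$, and $W$ is tangent at $0$ to the stable subspace of $DG(0)$.

\begin{proof}
The boundary is a null set, so we consider only fully mixed initial conditions. Encode $x\in\CX^\circ$ by the complex number $\zeta=\ln(x_{1,1}/x_{1,2})+\mathrm i\ln(x_{2,1}/x_{2,2})$, so that $x^*$ becomes $0$. With $\tau(\alpha+\mathrm i\beta)=\tanh(\alpha/2)+\mathrm i\tanh(\beta/2)$, the update reads
\[
\zeta_{t+1}=\zeta_t-(-1)^t\,\mathrm i\eta\,\bigl(2\tau(\zeta_t)+\tau(\zeta_{t-1})\bigr).
\]
The real derivative of $\tau$ is invertible everywhere. So each step $(\zeta_{t-1},\zeta_t)\mapsto(\zeta_t,\zeta_{t+1})$ is a local diffeomorphism of $\mathbb C^2=\BR^4$, and so is the period map $G:(\zeta_{-1},\zeta_0)\mapsto(\zeta_1,\zeta_2)$. With $a=-\mathrm i\eta/2$,
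\[
DG(0)=\begin{bmatrix}0&1\\-a&1-2a\end{bmatrix}\begin{bmatrix}0&1\\a&1+2a\end{bmatrix}
=\begin{bmatrix}a&1+2a\\a-2a^2&1-a-4a^2\end{bmatrix}.
\]
The characteristic polynomial $\lambda^2-(1+\eta^2)\lambda+\eta^2/4$ is positive at $0$ and negative at $1$. Its roots, which are the eigenvalues found by \citet{Feng24}, therefore satisfy $0<\lambda_-<1<\lambda_+$.

The disc $W$ thus has real dimension two, and it is tangent to the complex line spanned by $(1+2a,\ \lambda_--a)$. Both entries of this vector are non-zero. So the non-zero points of $W$ close to $0$ have $\zeta_{-1}\ne0$ and $\zeta_0\ne0$, which proves the second claim.

Every orbit converging to $0$ starts in $\bigcup_{j\ge0}G^{-j}(W)$. This is a null set, because $G$ is a local diffeomorphism. Outside it, Proposition~\ref{prop:potential} gives $\KL(x^*,x^t)\to+\infty$.
\end{proof}

\section{Conclusion}

The separation of \citet{Feng24} comes down to the point $w^t$ at which each algorithm evaluates the payoffs. By Lemma~\ref{lem:affine}, a step changes the KL-divergence from the equilibrium by exactly as much as it changes the KL-divergence from $w^t$. For Extra-MWU, $w^t$ anticipates the next iterate, and the step moves towards it. For OMWU with alternating signs, $w^t$ lags behind the current iterate, and this produces the increasing potential $E_t$. The argument uses $A_{t-1}=-A_t$, and it leaves open which other periodic games make OMWU diverge.

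\end{document}
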